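\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ti}{\widetilde}

\title{The number of moves in a Poisson fishing model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An angler has a ticket for a fixed time and a choice of $n\geq 2$ places at a lake. At each place the fish arrive in a Poisson stream with i.i.d.\ weights, and all distributions are known. A place contributes to his payoff a nondecreasing concave utility of the mass caught there, less a convex cost of the time spent there. In the double stopping version of this problem he changes place once. We ask how many changes he needs in order to obtain the fraction $1-\eps$ of what he could expect with no limit on their number. For fixed $n$, the answer in the worst case over lakes is of order $\log^2(1/\eps)/\log\log(1/\eps)$. Equivalently, the largest relative loss with $k$ moves is $\exp(-\Theta(\sqrt{k\log k}))$. If the ratio of the largest to the smallest weight at each place is bounded by a constant, the largest loss is $\exp(-\Theta(k))$, and the order of the number of moves is found for every intermediate bound on this ratio. The upper bounds come from an explicit index rule. They do not depend on the intensities, the utilities, the costs or the length of the ticket. An example shows that for general decreasing reward rates the loss can be at least of order $k^{-2}$.
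\end{abstract}

\section{Introduction}

This paper determines, up to a factor depending only on the number of places, how often an angler has to change place in a Poisson ``fishing problem'' with diminishing returns. The fishing problem goes back to \citet{Starr}, and its early development is surveyed by \citet{Ferguson}. \citet{KS08} introduced a deadline and two places, each with its own utility and cost. They solved the double stopping problem in which the angler moves once and then goes home, and remarked that the solution extends to several stops. A version with several rods is given in \citet{KS11}, and a general theory of multiple stopping in \citet{KQR}. In these papers the number of stops is part of the data. Our question is how large that number has to be.

With free moves and diminishing returns the model is a deteriorating bandit, for which it is optimal to fish wherever the current rate of gain is highest \citep{Gittins,Mandelbaum}. That rule may ask for about as many moves as there are fish, and for infinitely many when the costs are strictly convex. At the other extreme, \citet{FM} and \citet{GM} showed, for certain classes of finite horizon bandits, that a constant fraction of the optimum can be obtained without ever returning to an arm. For adaptive submodular rewards, \citet{EKM} obtain the fraction $1-1/e-\eps$ with a number of rounds which is polylogarithmic in the size of the problem. Switching budgets have also been studied when the rewards have to be learned \citep{AT,SX}, where the loss has a different origin. We know of no earlier bound for the fishing model which tends to zero with the number of moves uniformly over lakes.

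We work with exponential inter-arrival times, concave utilities and convex costs, as in the example which closes the analysis of \citet{KS08}. The ticket is valid until $t_0$ and there are $n\geq2$ places. Let $M_i(s)$ be the mass caught at place $i$ during the first $s$ units of time spent there. We call $s$ the \emph{own time} of the place. The processes $M_1,\dots,M_n$ are independent compound Poisson processes with intensities $\alpha_i\in(0,\infty)$ and weight distributions $H_i$ on $(0,\infty)$. The utility $g_i:[0,\infty)\to[0,\infty)$ is bounded, continuous, nondecreasing and concave. The cost $c_i:[0,t_0]\to[0,\infty)$ is convex and continuously differentiable, and $g_i(0)=c_i(0)=0$. These data will be called a \emph{lake}. The \emph{spread} of the lake is
\[
\max_i\frac{\sup\operatorname{supp}H_i}{\inf\operatorname{supp}H_i}\in[1,\infty].
\]
Moves take no time and a place may be revisited. An angler who goes home after spending the total time $s_i$ at place $i$ receives
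\begin{equation}\label{payoff}
Z(s_1,\dots,s_n)=\sum_{i=1}^n\bigl[g_i(M_i(s_i))-c_i(s_i)\bigr],\qquad s_1+\dots+s_n\leq t_0 .
\end{equation}
Logarithms are natural. Put
\[
\Phi(\Lambda,W)=\Lambda\left(1+\frac{\min\{\Lambda,\log W\}}{\log\Lambda}\right).
\]
Our result, Theorem~\ref{main}, is that for fixed $n$ and small $\eps$ the number of moves which guarantees the fraction $1-\eps$ of the unrestricted value on all lakes of spread at most $W$ is of order $\Phi(\log(1/\eps),W)$, uniformly in $W\in[1,\infty]$.

\section{The optimization problem}\label{problem}

A \emph{route} with at most $k$ moves consists of moments $0=\tau_0\leq\tau_1\leq\dots\leq\tau_k\leq\tau_{k+1}=t_0$ and places $\iota_0=1,\iota_1,\dots,\iota_k$, chosen one after another. Here $\tau_l$ is a stopping time for the catches observed by an angler who makes the first $l-1$ moves and then stays at $\iota_{l-1}$, and $\iota_l$ is a function of the observations up to $\tau_l$. We identify the route with the process $I(t)=\iota_l$, $\tau_l\leq t<\tau_{l+1}$, and write $\R_k$ for the set of these routes. Routes with an unbounded, a.s.\ finite number of moves are defined in the same way. Let $T_i(t)=\int_0^t\Ind_{\{I(v)=i\}}dv$, and let $\F_t$ be the $\sigma$-field of the observations up to $t$. Define
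\[
V_k=\sup_{I\in\R_k}\ \sup_{\tau\leq t_0}EZ(T_1(\tau),\dots,T_n(\tau)),\qquad V=\lim_{k\to\infty}V_k,
\]
where $\tau$ runs over $(\F_t)$-stopping times. For $n=2$ and $k=1$ this is the double stopping problem of \citet{KS08}. The quantity we are looking for is
\[
K_n(\eps,W)=\min\{k:\ V_k\geq(1-\eps)V\text{ for all lakes with $n$ places and spread at most }W\}.
\]

Let $\nu_i=\alpha_iH_i$. The strong Markov property, applied visit by visit, gives two facts. The family of processes $M_i(T_i(t)+\cdot)-M_i(T_i(t))$ is independent of $\F_t$ and is distributed as the family $M_i$. The catches at place $i$, marked by their weights, have the compensator $\Ind_{\{I(t)=i\}}dt\,\nu_i(dw)$ (see \citet{Bremaud} for this calculus).

We shall use two standard exponential bounds. Let $Y$ be a sum, over the catches at one place, of predictable terms with values in $[0,1]$, and let $\ti Y$ be its compensator. By convexity of the exponential function, $\exp(Y-(e-1)\ti Y)$ and $\exp(-Y+(1-e^{-1})\ti Y)$ are supermartingales. Hence, at a bounded stopping time and for constants $\mu,z>0$,
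\begin{align}
P(Y\geq2\mu+z)&\leq e^{-z}&&\text{if }\ti Y\leq\mu\text{ a.s.},\label{up}\\
P(Y\leq\mu/2)&\leq e^{-\mu/8}&&\text{if }\ti Y\geq\mu\text{ a.s.}\label{down}
\end{align}

We first remove the moment of going home from the problem. Put
\[
\varphi_i(m)=\int[g_i(m+w)-g_i(m)]\,\nu_i(dw),\qquad r_i(s)=\bigl(\varphi_i(M_i(s))-c_i'(s)\bigr)^+ .
\]
The function $\varphi_i$ is continuous and nonincreasing, so the \emph{rate} $r_i$ is right-continuous and nonincreasing. For a route $I$ let
\[
\Gamma(I)=E\int_0^{t_0}r_{I(t)}(T_{I(t)}(t))\,dt .
\]

\begin{lemma}\label{rates}
$V_k=\sup_{I\in\R_k}\Gamma(I)$.
\end{lemma}

\begin{proof}
The compensation formula applied to \eqref{payoff} gives
\begin{equation}\label{comp}
EZ(T_1(\tau),\dots,T_n(\tau))=E\sum_i\int_0^{T_i(\tau)}\bigl[\varphi_i(M_i(s))-c_i'(s)\bigr]ds\leq\Gamma(I).
\end{equation}
Conversely, let $I\in\R_k$ and $\zeta_i=t_0\wedge\inf\{s:r_i(s)=0\}$. After the own time $\zeta_i$, replace the increments of $M_i$ by those of an independent auxiliary copy. This does not change the joint law of the processes. Let the angler run $I$ on the modified processes. He really fishes at place $i$ only while its own time is less than $\zeta_i$, and he simulates the other parts of the route, in no time, from the auxiliary copies. He makes at most $k$ moves and finishes by $t_0$. By the equality in \eqref{comp}, his expected payoff is $\Gamma(I)$. By Fubini's theorem, some fixed realization of the auxiliary copies gives at least as much.
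\end{proof}

For $p>0$ let $D_i(p)$ be the length of the interval $\{s\in[0,t_0]:r_i(s)>p\}$, and put
\[
U=E\int_0^\infty\min\Bigl\{t_0,\sum_iD_i(p)\Bigr\}\,dp .
\]
This is the value of spending the available time on the highest rates. Since the rates are nonincreasing,
\begin{equation}\label{Ubounds}
s\,Er_i(s)\leq U\leq t_0\max_jr_j(0),\qquad 0\leq s\leq t_0 .
\end{equation}
Both of our bounds rest on the next lemma. It is a continuous time instance of the compensated coupling of \citet{VB}, in which each decision is charged with the fall it causes in the hindsight optimum.

\begin{lemma}\label{regret}
For a route $I$ let
\[
h(t)=\Bigl(\max_{j\neq I(t)}r_j\Bigl(T_j(t)+\frac{t_0-t}{n-1}\Bigr)-r_{I(t)}(T_{I(t)}(t))\Bigr)^+ .
\]
Then $0\leq U-\Gamma(I)\leq E\int_0^{t_0}h(t)\,dt$. If $n=2$, the second inequality is an equality.
\end{lemma}

\begin{proof}
Fix a sample path and $p>0$, and write $D_i=D_i(p)$. For $s<t_0$ we have $r_i(s)>p$ if and only if $s<D_i$. Put $R(t)=\sum_i(D_i-T_i(t))^+$ and
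\[
F(t)=\sum_i\min\{T_i(t),D_i\}+\min\{t_0-t,R(t)\}.
\]
This function is continuous and piecewise linear. Its slope is $-1$ when
\begin{equation}\label{waste}
T_{I(t)}(t)\geq D_{I(t)}\quad\text{and}\quad R(t)>t_0-t,
\end{equation}
and $0$ at almost all other times. Condition \eqref{waste} implies that $D_j-T_j(t)>(t_0-t)/(n-1)$ for some $j\neq I(t)$, and so
\[
r_{I(t)}(T_{I(t)}(t))\leq p<\max_{j\neq I(t)}r_j\Bigl(T_j(t)+\frac{t_0-t}{n-1}\Bigr).
\]
For $n=2$ the two conditions are equivalent for almost all $t$. It remains to integrate over $p$ and to note that $E\int_0^\infty F(0)\,dp=U$ and $E\int_0^\infty F(t_0)\,dp=\Gamma(I)$.
\end{proof}

Thus it costs nothing to fish at a worse place, provided that the rates of the better places would still fall to its level before the deadline.

\section{Construction of a route with few moves}\label{construction}

In this section $L$ is an integer, sufficiently large in terms of $n$ only, and $\delta=2^{-L}$. The letter $C$ denotes absolute constants. Until Theorem~\ref{upper} we assume that
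\begin{equation}\label{normal}
t_0=1\quad\text{and}\quad r_i(0)\leq1\ \text{ for all }i .
\end{equation}
For $x=1,\dots,L$ we call $[1-2^{1-x},1-2^{-x})$ \emph{phase} $x$, and we write $x(t)$ for the phase containing $t$. Review times which halve the distance to the deadline are familiar from revenue management \citep{JK}. Put $u_x=2^{-x}/n$, so that phase $x$ has length $nu_x$.

The plan is as follows. The angler judges each place by the rate it will have after a catch of which he is nearly sure. A phase may then need about $L$ moves, which would give $L^2$ in all. However, this expense recurs only when much lighter fish become relevant, and each such size of fish makes the mass less predictable by a factor $\sqrt L$. After about $L/\log L$ sizes, still lighter fish are unlikely to change the rounded rate at all.

We first define some quantities for a single place, whose index is omitted. Let
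\[
\Psi(y)=\int\min\{w/y,1\}\,\nu(dw),\qquad y\geq0,
\]
with the convention $\min\{w/0,1\}=1$. The function $\Psi$ is continuous, nonincreasing and tends to zero. Put
\[
y_x=\min\{y\geq0:\ u_x\Psi(y)\leq8L\},\qquad d_x=4Ly_x .
\]
These sequences are nonincreasing, and $u_x\Psi(y_x)=8L$ if $y_x>0$. We have
\begin{equation}\label{sure}
P(M(u_x)<d_x)\leq e^{-L}.
\end{equation}
This is trivial if $y_x=0$, and otherwise it follows from \eqref{down} for the sum of the terms $\min\{w/y_x,1\}$.

Next we round the rate. For $l=1,\dots,2^L$ let $b_l=\min\{m\geq0:\varphi(m)\leq\varphi(0)-l\delta\}$, with $\min\emptyset=\infty$. The finite numbers $b_l$ will be called \emph{thresholds}. Put
\[
\rho(m,s)=\bigl(\varphi(0)-\delta\,\#\{l:b_l\leq m\}-c'(s)\bigr)^+ .
\]
This function is nonincreasing in both variables, and
\begin{equation}\label{round}
r(s)\leq\rho(M(s),s)\leq r(s)+\delta .
\end{equation}
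Indeed, for $M(s)<b_{2^L}$ we have only rounded $\varphi$ upwards by less than $\delta$. For $M(s)\geq b_{2^L}$ both $r(s)$ and $\rho(M(s),s)$ vanish, by \eqref{normal}.

\medskip\noindent\textbf{The route $I^*$.}
Each phase is divided into \emph{steps}. Suppose that a step begins in phase $x$, with own times $s_i$ and masses $m_i=M_i(s_i)$. The angler computes the indices
\[
q_i=\rho_i(m_i+d_{i,x},\,s_i+u_x)
\]
and goes to the first place $i$ whose index is largest. The step ends as soon as the phase ends, or the step has lasted $u_x$, or $M_i$ reaches or passes a threshold greater than $m_i+d_{i,x}$. In the last case the step is called \emph{interrupted}. After the moment $1-\delta$ the angler stays where he is.

\medskip
At most $(n+1)L$ steps are not interrupted. Each interrupted step contains a catch, so the number of steps is a.s.\ finite.

\begin{lemma}\label{loss}
The route $I^*$ satisfies $E\int_0^1h(t)\,dt\leq3\delta$.
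\end{lemma}

\begin{proof}
Let $t$ belong to a step at place $i$ in phase $x$. The step has not yet ended, so $\rho_i(M_i(T_i(t)),T_i(t))\geq q_i$. By \eqref{round}, $r_i(T_i(t))\geq q_i-\delta$. For $j\neq i$ we have $T_j(t)=s_j$ and $(1-t)/(n-1)\geq u_x$. By \eqref{sure} and \eqref{round},
\[
r_j\Bigl(T_j(t)+\frac{1-t}{n-1}\Bigr)\leq r_j(s_j+u_x)\leq q_j\leq q_i
\]
with conditional probability at least $1-e^{-L}$ given $\F_t$. Since $h\leq1$, we get $Eh(t)\leq\delta+ne^{-L}\leq2\delta$ for $t<1-\delta$. The remaining time contributes at most $\delta$.
\end{proof}

Now fix a place $i$, omit its index again, and let $N$ be the number of interrupted steps made there. For $t\leq1-\delta$ let $Y(t)$ be the sum of $\min\{w/d_{x(v)},1\}$ over the catches at this place, where $v\leq t$ is the moment of the catch and $w$ is its weight. Almost surely no catch falls on the boundary of a phase. The mass caught in an interrupted step of phase $x$ exceeds $d_x$, so such a step adds at least $1$ to $Y$. The compensator of $Y$ is
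\[
\ti Y(t)=\int_0^t\Ind_{\{I^*(v)=i\}}\Psi(d_{x(v)})\,dv .
\]

We group the phases into deterministic \emph{blocks}, which depend on the place. The first block begins with phase $1$. A block beginning with phase $a$ consists of all phases $x\geq a$ with $d_x\geq y_a$, and the next block begins with the first phase left. Two properties follow.
\begin{itemize}
\item[(B1)] During one block $\ti Y$ grows by at most $\sum_{x\geq a}nu_x\Psi(y_a)\leq16nL$.
\item[(B2)] If $a<a'$ are the first phases of consecutive blocks, then $y_{a'}<y_a/(4L)$. Consequently, if phase $x'$ lies at least three blocks after phase $x$, then $y_{x'}\leq(4L)^{-2}y_x$.
\end{itemize}

\subsection{Bounded spread of weights}

\begin{lemma}\label{bounded}
If the spread is at most $W<\infty$, then $N\leq CnL(1+\log W/\log L)$ with probability at least $1-e^{-L}$.
\end{lemma}

\begin{proof}
Let $w_-$ and $w_+$ be the smallest and the largest point of the support of $H$. If $y_x\geq w_+$, then $\Psi(d_x)=\Psi(y_x)/(4L)$, so phase $x$ adds at most $2n$ to $\ti Y$. Since $\Psi$ is constant on $[0,w_-]$, every positive $y_x$ exceeds $w_-$. By (B2), at most $1+\log W/\log L$ blocks begin with a value $y_a\in(w_-,w_+)$, and at most one begins with $y_a=0$. Hence the phases with $y_x<w_+$ meet at most $3+\log W/\log L$ blocks. By (B1),
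\[
\ti Y(1-\delta)\leq2nL+16nL(3+\log W/\log L).
\]
As $N\leq Y(1-\delta)$, the assertion follows from \eqref{up} with $z=L$.
\end{proof}

\subsection{Arbitrary weights}

Let $A=\lceil10L/\log L\rceil$. For a phase $a$, number the blocks $0,1,2,\dots$ starting from the block of $a$. Denote by $a^*$ the first phase of block number $6A$, if this block exists. The next lemma says that the mass is then very diffuse on the scale $y_{a^*}$. Its proof is a counting argument of Littlewood--Offord type (cf.\ \citealp{Erdos}).

\begin{lemma}\label{diffuse}
Suppose that $a^*$ exists and $y_{a^*}>0$. Then for all $s\geq u_a$ and all real $m$,
\[
P\bigl(m\leq M(s)\leq m+20Ly_{a^*}\bigr)\leq2e^{-5L}.
\]
\end{lemma}

\begin{proof}
Call a phase $z<L$ \emph{steep} if $y_{z+1}\leq y_z/8$. Suppose that a block, other than the last one, has $l$ phases and none of them is steep. Then $8^l>4L$ by (B2). So there are at most $L\log8/\log(4L)\leq A$ such blocks, and at least $5A-4$ of the blocks numbered $1,\dots,6A-4$ contain a steep phase. Taking every fifth of these, we obtain steep phases $z_1<\dots<z_A$, with $z_1>a$, which lie at least five blocks apart. The phase $z_{l+1}-1$ is then at least three blocks after $z_l+1$, and $a^*$ is at least three blocks after $z_A+1$. By (B2),
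\begin{equation}\label{separated}
y_{z_{l+1}-1}\leq(4L)^{-2}y_{z_l+1}\quad(1\leq l<A),\qquad y_{a^*}\leq(4L)^{-2}y_{z_A+1}.
\end{equation}

Let $z$ be one of these phases. The numbers $y_{z-1},y_z,y_{z+1}$ are positive, so
\[
\frac{4L}{u_z}=\Psi(y_z)-\Psi(y_{z-1})=\int\bigl[\min\{w/y_z,1\}-\min\{w/y_{z-1},1\}\bigr]\nu(dw).
\]
The integrand is at most $1$ and vanishes for $w\geq y_{z-1}$. For $w\leq y_{z+1}$ it is at most $w/(8y_{z+1})$, so this range contributes at most $\Psi(y_{z+1})/8=2L/u_z$. Therefore
\[
\nu\bigl((y_{z+1},y_{z-1})\bigr)\geq2L/u_z\geq2L/u_a .
\]

For each $l$ we can thus choose an initial part of $[0,u_a]$ in which the number $N_l$ of catches with weight in $(y_{z_l+1},y_{z_l-1})$ has mean exactly $L$. These ranges of weights are disjoint. Hence we may write
\[
M(s)=M'+\sum_{l=1}^A\sum_{j=1}^{N_l}X_{l,j},\qquad y_{z_l+1}<X_{l,j}<y_{z_l-1},
\]
where $N_1,\dots,N_A$ are independent Poisson variables with mean $L$, independent of $M'$ and of the infinite sequences $(X_{l,j})_{j\geq1}$. Condition on $M'$ and on these sequences. Consider two different values of $(N_1,\dots,N_A)$ in $\{0,\dots,8L\}^A$, and let $l$ be the first coordinate in which they differ. By \eqref{separated}, the corresponding values of $M(s)$ differ by more than
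\[
y_{z_l+1}-8L\sum_{l'>l}y_{z_{l'}-1}
\geq y_{z_l+1}\Bigl(1-8L\sum_{j\geq1}(4L)^{-2j}\Bigr)
\geq\tfrac12y_{z_l+1}\geq20Ly_{a^*}.
\]
So at most one vector in $\{0,\dots,8L\}^A$ brings $M(s)$ into the given interval. No atom of the Poisson law with mean $L$ exceeds $L^{-1/2}$, so this vector has probability at most $L^{-A/2}\leq e^{-5L}$. Finally, by \eqref{up}, some $N_l$ exceeds $8L$ with probability at most $Ae^{-6L}\leq e^{-5L}$.
\end{proof}

A catch at the own time $s$ is called a \emph{crossing} if $M(s-)<b\leq M(s)$ for some threshold $b$. Every interrupted step ends with a crossing.

\begin{lemma}\label{crossings}
Suppose that $a^*$ exists, and divide the interval $(u_a,1]$ of own time into windows $(s,s+u_{a^*}]$. With probability at least $1-e^{-2L}$, every window contains at most $20L$ crossings.
\end{lemma}

\begin{proof}
Write $u=u_{a^*}$ and $y=y_{a^*}$. The division is possible because $u_a/u$ and $1/u$ are integers, and there are at most $n2^L$ windows. Fix a window $(s,s+u]$. Call a catch large if its weight exceeds $y$, and small otherwise. The sum of $\min\{w/y,1\}$ over the window has mean at most $8L$. By \eqref{up}, it is less than $20L$ except with probability $e^{-4L}$. When this is so, there are fewer than $20L$ large catches, and the small ones weigh at most $20Ly$ together.

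If $y=0$, there are no small catches. Let $y>0$, and let $B$ be the union of the intervals $[b-20Ly,b]$ over all thresholds $b$. On the event just described, a small catch can be a crossing only if $M\in B$ at the time $s$ or immediately after one of the large catches in the window. By the compensation formula and Lemma~\ref{diffuse}, the expected number of such occasions is
\[
P(M(s)\in B)+\int_s^{s+u}\!\!\int_{(y,\infty)}P(M(v)+w\in B)\,\nu(dw)\,dv
\leq(1+8L)\,2^L\cdot2e^{-5L}\leq e^{-4L}.
\]
Summing over the windows, the assertion fails with probability at most $2n2^Le^{-4L}\leq e^{-2L}$.
\end{proof}

\begin{lemma}\label{arbitrary}
For every weight distribution, $N\leq CnL^2/\log L$ with probability at least $1-2e^{-L}$.
\end{lemma}

\begin{proof}
Let $\theta$ be the first $t<1-\delta$ at which $T_i(t)\geq u_{x(t)}$, and let $a=x(\theta)$. Let $\sigma$ be the beginning of phase $a^*$ if both $\theta$ and $a^*$ exist, and let $\sigma=1-\delta$ otherwise. This is a stopping time. The function $\Psi(d_{x(t)})$ is nondecreasing in $t$. So, as long as $\theta$ has not occurred,
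\[
\ti Y(t)\leq T_i(t)\Psi(d_{x(t)})\leq u_{x(t)}\Psi(y_{x(t)})\leq8L .
\]
The interval $[\theta,\sigma)$ meets at most $6A$ blocks. By (B1), $\ti Y(\sigma)\leq8L+96nAL$. By \eqref{up}, at most $17L+192nAL$ interrupted steps are made up to $\sigma$, except with probability $e^{-L}$.

Except with probability $Le^{-2L}\leq e^{-L}$, the conclusion of Lemma~\ref{crossings} holds simultaneously for all phases to which it applies, and hence for the random phase $a$. If $\sigma<1-\delta$, then $T_i(\sigma)\geq u_a$ and $1-\sigma=2nu_{a^*}$. The own times used after $\sigma$ therefore lie in at most $2n+1$ windows, and at most $20L(2n+1)$ further steps are interrupted.
\end{proof}

We can now drop assumption \eqref{normal} and obtain the upper bound.

\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. Let $L\geq L_0(n)$ be an integer, $W\in[1,\infty]$ and $k\geq Cn^2\Phi(L,W)$. Then on every lake with $n$ places and spread at most $W$,
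\[
V_k\geq\bigl(1-6n^32^{-L/2}\bigr)U .
\]
In particular, $V=U$ on every lake.
\end{theorem}

\begin{proof}
First assume \eqref{normal}. Apply to every place Lemma~\ref{bounded} if $\log W\leq L$, and Lemma~\ref{arbitrary} otherwise. We obtain an integer $k_0\leq Cn^2\Phi(L,W)$, not depending on the lake, such that $I^*$ makes more than $k_0$ moves with probability at most $2ne^{-L}\leq\delta$. Let the angler omit all moves after the first $k_0$. Since $h\leq1$, Lemma~\ref{loss} shows that this route has $E\int_0^1h\leq4\delta$. Changing the units of time and of payoff, we get on any lake of spread at most $W$ a route in $\R_{k_0}$ with
\begin{equation}\label{scaled}
E\int_0^{t_0}h(t)\,dt\leq4\delta\,t_0\max_ir_i(0).
\end{equation}

The right-hand side need not be small compared with $U$, so we begin with a short tour. Take $t_0=1$ and $\gamma=2^{-L/2}\leq1/(2n)$. The angler spends the time $\gamma$ at each place and returns to place $1$. For $t\leq n\gamma$ we have $(1-t)/(n-1)\geq1/(2n)$, and \eqref{Ubounds} gives
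\[
Eh(t)\leq\sum_jEr_j(1/(2n))\leq2n^2U .
\]
Given $\F_{n\gamma}$, what remains is a lake with horizon $1-n\gamma$, the same measures $\nu_i$, utilities $g_i(M_i(\gamma)+\cdot)-g_i(M_i(\gamma))$ and costs $c_i(\gamma+\cdot)-c_i(\gamma)$. Its rates are $r_i(\gamma+\cdot)$ and its function $h$ is $h(n\gamma+\cdot)$. On this lake the angler follows the route from \eqref{scaled}, which by construction depends measurably on the masses $M_i(\gamma)$. Altogether he makes at most $k_0+n$ moves. By Lemma~\ref{regret}, \eqref{scaled} and \eqref{Ubounds},
\[
U-\Gamma(I)\leq2n^3\gamma U+4\delta\sum_iEr_i(\gamma)\leq2n^3\gamma U+4n\gamma U\leq6n^3\gamma U .
\]
Lemma~\ref{rates} gives the required inequality. Lemmas~\ref{rates} and~\ref{regret} also give $V\leq U$, and letting $L\to\infty$ we obtain $V=U$.
\end{proof}

\section{Construction of a lake which requires many moves}\label{hard}

In this section $n=2$, $L$ is a sufficiently large integer, and $J$ is an integer with $1\leq J\leq L/\log L$. Thus $L^J\leq e^L$. The two places are identical and hold $J$ species of fish. Species $j$ has weight $w_j$ and arrives with intensity $\lambda_j$, where
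\[
w_j=L^{-3j},\qquad\lambda_j=L^{j+1},\qquad v_j=L^{-j},\qquad s_j=v_1+\dots+v_j,\qquad s_0=0 .
\]
We take $t_0=2s_J$, $g_i(m)=1-e^{-m}$ and $c_i=0$. The spread of this lake is $L^{3(J-1)}$. Its rates are
\[
r_i(s)=\beta e^{-M_i(s)},\qquad\beta=\sum_j\lambda_j(1-e^{-w_j}),
\]
so the better place is the one where less has been caught. By \eqref{Ubounds}, $0<U\leq\beta$. Summing geometric series, we find
\begin{equation}\label{series}
v_j\sum_{l<j}\lambda_l\leq2,\qquad v_j\lambda_j=L,\qquad v_j\sum_{l>j}\lambda_lw_l\leq\frac{2w_j}{L}.
\end{equation}

The interval $(s_{j-1},s_j]$ of own time will be called \emph{stage} $j$. A path of $M_i$ is \emph{regular} if in every stage $j=1,\dots,J$:
\begin{itemize}
\item[(a)] no fish of a species $l<j$ is caught;
\item[(b)] exactly $L$ fish of species $j$ are caught, at least $v_j/(4L^2)$ apart in time, the last of them after $s_j-v_j/L$;
\item[(c)] the fish of species $l>j$ weigh at most $w_j/4$ together.
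\end{itemize}
Let $G$ be the event that both paths are regular and
\begin{equation}\label{match}
|M_1(s_{j-1})-M_2(s_{j-1})|<w_j/4,\qquad j=1,\dots,J .
\end{equation}
This event does not depend on the route.

\begin{lemma}\label{event}
$P(G)\geq e^{-6L}$.
\end{lemma}

\begin{proof}
The conditions (a), (b), (c), over all stages, are independent. By \eqref{series}, (a) has probability at least $e^{-2}$, and (c) at least $1-8/L$. Exactly $L$ fish of species $j$ arrive with probability $e^{-L}L^L/L!\geq1/(e\sqrt L)$. Given this, their times are independent and uniform. Then some two of them are too close with probability at most $1/4$, and the last one is too early with probability at most $1/e$. For large $L$ a stage therefore satisfies all three conditions with probability at least $1/L$, and a path is regular with probability at least $L^{-J}$.

To a regular path $M$ assign the integers $\xi_j=\lfloor4M(s_{j-1})/w_j\rfloor$, $j=1,\dots,J$. We have $\xi_1=0$. The mass caught in stage $j$ lies in $[Lw_j,Lw_j+w_j/4]$, so $\xi_j$ confines $M(s_j)$ to an interval of length $w_j/2$. This leaves at most $2L^3+1\leq L^4$ values for $\xi_{j+1}$. Hence there are at most $L^{4J}$ vectors $\xi$. The two paths are independent and identically distributed. By the Cauchy--Schwarz inequality, they are both regular and have the same vector with probability at least $L^{-2J}/L^{4J}\geq e^{-6L}$. This implies \eqref{match}.
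\end{proof}

For a route $I$ and a moment $t$, let $m(t)$ be the mass caught so far at the place $I(t)$, and $m'(t)$ the mass caught so far at the other place. We call $t$ \emph{exposed} if for some $j\leq J$
\begin{equation}\label{exposed}
t_0-t\leq4v_j,\qquad m'(t)\leq1,\qquad m(t)\geq m'(t)+w_j/2 .
\end{equation}
This is an event in $\F_t$.

\begin{lemma}\label{risk}
If $t$ is exposed, then $E[h(t)\mid\F_t]\geq\beta e^{-8L}$.
\end{lemma}

\begin{proof}
Take the least $j$ satisfying \eqref{exposed}, and consider the next $t_0-t$ units of own time at the other place. By \eqref{series}, they contain no fish of a species $l\leq j$ with probability at least $e^{-4L-8}$. Independently, the lighter fish in them weigh at most $w_j/4$ with probability at least $1-32/L\geq1/2$. When both things happen,
\[
h(t)\geq\beta\bigl(e^{-m'(t)-w_j/4}-e^{-m'(t)-w_j/2}\bigr)\geq\beta e^{-2}w_j/4 .
\]
Since $w_j\geq L^{-3J}\geq e^{-3L}$, the conditional expectation is at least $\beta e^{-7L-10}/8\geq\beta e^{-8L}$.
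\end{proof}

\begin{lemma}\label{forced}
On $G$, a route with at most $J(L-1)-3$ moves has a set of exposed moments of measure at least $\eta=v_J/(8L^2)$.
\end{lemma}

\begin{proof}
Fix a pair of paths in $G$. At place $i$ mark the own times of the second, third, \dots, $L$-th fish of species $j$ in stage $j$, for every $j$. This gives $Q=J(L-1)$ marks $\kappa_{i,1}<\dots<\kappa_{i,Q}$. By (b), consecutive marks are at least $2\eta$ apart. Write $i'=3-i$. We say that the route \emph{skips} mark $p$ if, for some $i$ and $t$,
\begin{equation}\label{skip}
T_i(t)\geq\kappa_{i,p}+\eta\quad\text{and}\quad T_{i'}(t)<\kappa_{i',p}.
\end{equation}

Suppose that no mark is skipped. One of the places has $T_i(t_0)\geq s_J\geq\kappa_{i,Q-1}+\eta$, so both places reach mark $Q-1$. For $p\leq Q-1$ let $\theta_p$ be the first moment at which both have reached mark $p$. Since $p$ is not skipped and the own times are continuous, $T_i(\theta_p)\leq\kappa_{i,p}+\eta<\kappa_{i,p+1}$ for both $i$. So both places are fished in each of the intervals $(\theta_p,\theta_{p+1})$, $p=1,\dots,Q-2$. This needs $Q-2$ moves, contrary to the assumption.

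Let $p$ be the least skipped mark, and let $i$ be as in \eqref{skip}. Say that $p$ corresponds to the $l$-th fish of species $j$ in stage $j$. The moments $t$ with $I(t)=i$ and $\kappa_{i,p}\leq T_i(t)<\kappa_{i,p}+\eta$ form a set of measure $\eta$, and at each of them $T_{i'}(t)<\kappa_{i',p}$. We check that they are exposed.

If $p>1$, then $T_i(t)\geq\kappa_{i,p-1}+\eta$ and mark $p-1$ is not skipped. Hence
\[
T_{i'}(t)\geq\kappa_{i',p-1}\geq s_{j-1}-v_j ,
\]
where for $l=2$ we use the last condition of (b) in stage $j-1$. If $p=1$, the bound $T_{i'}(t)\geq s_{j-1}-v_j$ is trivial. Also $T_i(t)\geq s_{j-1}$. Therefore
\[
t_0-t\leq2(s_J-s_{j-1})+v_j\leq4v_j .
\]
By regularity,
\[
m(t)\geq M_i(s_{j-1})+lw_j,\qquad m'(t)\leq M_{i'}(s_{j-1})+(l-1)w_j+w_j/4 .
\]
Together with \eqref{match}, this gives $m(t)\geq m'(t)+w_j/2$. Finally, $m'(t)\leq(L+1)(w_1+\dots+w_J)\leq1$.
\end{proof}

\begin{theorem}\label{lower}
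On the lake of this section, $V_k\leq(1-e^{-16L})V$ for every $k\leq J(L-1)-3$.
\end{theorem}

\begin{proof}
Let $I\in\R_k$. Since $n=2$, Lemma~\ref{regret} holds with equality. We have $\eta\geq e^{-2L}$, so Lemmas~\ref{event}, \ref{risk} and~\ref{forced} give
\[
U-\Gamma(I)\geq\beta e^{-8L}\,E\int_0^{t_0}\Ind_{\{t\text{ is exposed}\}}dt
\geq\beta e^{-8L}\eta\,P(G)\geq e^{-16L}U .
\]
It remains to use Lemma~\ref{rates} and the equality $V=U$.
\end{proof}

The two constructions together answer the question of Section~\ref{problem}.

\begin{theorem}\label{main}
There are absolute constants $C_1,C_2>0$ such that for all $n\geq2$, $0<\eps\leq\eps_0(n)$ and $W\in[1,\infty]$,
\[
C_1\,\Phi\bigl(\log(1/\eps),W\bigr)\leq K_n(\eps,W)\leq C_2\,n^2\,\Phi\bigl(\log(1/\eps),W\bigr).
\]
Consequently, for fixed $n$ and $W$ and for $k\to\infty$,
\[
\sup\frac{V-V_k}{V}=
\begin{cases}
\exp\bigl(-\Theta(k)\bigr)&\text{if }W<\infty,\\[2pt]
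\exp\bigl(-\Theta(\sqrt{k\log k}\,)\bigr)&\text{if }W=\infty,
\end{cases}
\]
where the supremum is over the lakes with $n$ places, spread at most $W$ and $V>0$.
\end{theorem}

\begin{proof}
Let $\Lambda=\log(1/\eps)$. The upper bound is Theorem~\ref{upper} with $L=\lceil4\Lambda\rceil$, because $6n^32^{-L/2}\leq\eps$ for small $\eps$. For the lower bound take
\[
L=\lfloor\Lambda/17\rfloor,\qquad
J=\min\Bigl\{\Bigl\lfloor\frac{L}{\log L}\Bigr\rfloor,\ 1+\Bigl\lfloor\frac{\log W}{3\log L}\Bigr\rfloor\Bigr\}.
\]
The lake of Theorem~\ref{lower} then has spread at most $W$, and $e^{-16L}>\eps$. Hence
\[
K_2(\eps,W)\geq J(L-1)-2\geq C_1\Phi(\Lambda,W).
\]
For $n>2$ add places with unit weights and $g_i=c_i=0$. This changes no $V_k$, since the strategies constructed in the proof of Lemma~\ref{rates} spend no time at such places.

The supremum in the second assertion is at most $e^{-\Lambda}$ if and only if $k\geq K_n(e^{-\Lambda},W)$. For finite $W$ we have $\Phi(\Lambda,W)\sim\Lambda$. For $W=\infty$ and every constant $b>0$ we have $\Phi(b\sqrt{k\log k},\infty)\sim2b^2k$. So the second assertion follows from the first.
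\end{proof}

The fast convergence is not a consequence of diminishing returns alone.

\begin{example}
Let $n=2$ and $t_0=1$. Replace the Poisson rates by $r_i(s)=1-\min\{s,S_i\}$, where $S_1,S_2$ are independent standard exponential variables. Each rate falls steadily until it freezes. The angler observes the rate of the place where he is, and maximizes $\Gamma(I)$. Lemma~\ref{regret} uses only the monotonicity and right-continuity of the rates, so it still holds. Choosing the better place at the moments $0,1/k,2/k,\dots$ gives $h\leq1/k$. Thus the values again tend to $U$, and $U\leq1$.

Now take any route with at most $k$ moves. Until one of the rates freezes, it follows a deterministic route. Along the latter let $a(t)$ be the own time of the current place minus that of the other place. For $t\leq1/2$, neither rate has frozen with probability $e^{-t}\geq e^{-1/2}$. On this event, since $|a(t)|\leq1/2\leq1-t$, lack of memory gives
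\[
E[h(t)\mid\F_t]=E(a(t)-S_1)^+\geq\tfrac12e^{-1/2}(a(t)^+)^2 .
\]
The function $|T_1-T_2|^3/3$ starts from zero and has derivative $(a^+)^2-(a^-)^2$, so $\int_0^{1/2}(a^+)^2\geq\frac12\int_0^{1/2}a^2$. On a visit of length $v$ the function $a$ has slope one, and so the integral of $a^2$ over the visit is at least $v^3/12$. There are at most $k+1$ visits. By convexity,
\[
U-\Gamma(I)\geq\frac1{4e}\int_0^{1/2}a(t)^2dt\geq\frac{1}{384e(k+1)^2}.
\]
Here the number of moves needed is at least of order $\eps^{-1/2}$.
\end{example}

\section{Conclusions}

For Poisson catches, nondecreasing concave utilities, convex costs and a fixed number of places, we have found the order of the number of stops at which the multiple stopping problem comes uniformly within the relative error $\eps$ of free movement. It grows from $\log(1/\eps)$ to $\log^2(1/\eps)/\log\log(1/\eps)$ as the spread of the weights grows from a constant to $1/\eps$, and it grows no further. The worst order already occurs for two identical places with exponential utility and no costs, on lakes which depend on $\eps$. We have not determined the best constants or the true dependence on the number of places. Renewal streams other than the Poisson one are not covered, since their rates need not be monotone.

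\end{document}
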